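\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\dotp}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The nonsmooth landscape of blind deconvolution by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blind deconvolution can be posed as the minimization of an $\ell_1$ loss over pairs of vectors. D\'iaz proved that, for Gaussian measurements, the spurious stationary points of this loss in a bounded region are close to a subspace of codimension two. We give a short, elementary proof. At a stationary point, projecting the residual matrix away from the two current factors cannot decrease the loss. Since the projected residual has rank at most one, Jensen's inequality and concentration of function values show that the projection removes almost none of the Frobenius norm. The Pythagorean theorem then locates the point. The argument also identifies the critical points of the population loss, removes the restriction to a bounded region, and improves the exponent in the error bound from $1/8$ to $1/4$.
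\end{abstract}

\section{Introduction}

Low-rank matrices are often recovered by running a local method on their factors. The resulting problems are nonconvex, and many guarantees for them require a carefully chosen starting point \cite{CLC}. To understand what can happen from other starting points, one first needs to know where the stationary points are. For nonsmooth losses this seems delicate, because subgradients jump as the point moves.

This note concerns real \emph{blind deconvolution}, a model that comes from signal processing \cite{ARR}. An unknown pair $(\bar w,\bar x)\in\RR^{d_1}\times\RR^{d_2}$ is observed through
\[
y_i=\dotp{a_i,\bar w}\dotp{b_i,\bar x},\qquad i=1,\dots,m,
\]
where all the $a_i\in\RR^{d_1}$ and $b_i\in\RR^{d_2}$ are independent standard Gaussian vectors. The data depend only on $\bar w\bar x^\top$, so the target is the set $\cS=\{(w,x)\mid wx^\top=\bar w\bar x^\top\}$. Charisopoulos, Davis, D\'iaz, and Drusvyatskiy \cite{CDDD} proposed minimizing the \emph{sample objective}
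\[
f_S(w,x)=\frac1m\sum_{i=1}^m\big|\dotp{a_i,w}\dotp{b_i,x}-y_i\big|.
\]
Its mean $f_P=\EE f_S$ is the \emph{population objective}.

The main theorem of D\'iaz \cite[Theorem 4.1]{Diaz} locates the stationary points of $f_S$. Put
\[
n=d_1+d_2+1\qquad\text{and}\qquad \Delta=\Big(\frac nm\log\frac mn\Big)^{1/8},
\]
and fix $\nu>1$. The theorem says that, when $m\ge c_1n$, with probability at least $1-c_2e^{-c_3n}$ each stationary point with $\|(w,x)\|\le\nu\|(\bar w,\bar x)\|$ obeys one of three alternatives:
\begin{enumerate}
\item[(a)] $\|(w,x)\|\le\Delta\|(\bar w,\bar x)\|$;
\item[(b)] $\|wx^\top-\bar w\bar x^\top\|\lesssim(\nu^2+1)\Delta\|\bar w\bar x^\top\|$;
\item[(c)] $|\dotp{w,\bar w}|\lesssim(\nu^2+1)\Delta\|(w,x)\|\|\bar w\|$ and $|\dotp{x,\bar x}|\lesssim(\nu^2+1)\Delta\|(w,x)\|\|\bar x\|$.
\end{enumerate}

\subsection{Main contributions}

We prove a stronger form of this theorem by one comparison. Let $X=wx^\top-\bar w\bar x^\top$ be the residual, and let $P$ and $Q$ be the orthogonal projections onto $w^\perp$ and $x^\perp$. Both objectives are convex functions of $X$. At a stationary point, the convex function is at least as large at
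\[
PXQ=-(P\bar w)(Q\bar x)^\top
\]
as it is at $X$. Everything follows from this and the fact that $PXQ$ has rank at most one.

\paragraph{Population objective.} The population loss is at least $2/\pi$ times the Frobenius norm, with equality in rank one. The comparison therefore gives $\|X\|_F\le\|PXQ\|_F$, which forces $X=PXQ$. This recovers the description of the critical points of $f_P$ in \cite{Diaz}.

\paragraph{Sample objective.} For the sample loss, the same inequality holds up to a factor $1+O(\sqrt{n/m})$. It follows that every stationary point outside $\cS$, whatever its norm, satisfies
\[
|\dotp{w,\bar w}|\lesssim (n/m)^{1/4}\|w\|\|\bar w\|\qquad\text{and}\qquad|\dotp{x,\bar x}|\lesssim (n/m)^{1/4}\|x\|\|\bar x\|.
\]
Beyond elementary linear algebra and probability, we use only the subdifferential chain rule and the size of a net of the sphere. In particular, the concentration estimate is proved here in full.

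\subsection{Related work}

The closest work is \cite{Diaz}, which contains the only earlier proof of the theorem that we know. It follows the strategy developed by Davis, Drusvyatskiy, and Paquette for phase retrieval \cite{DDP}. First, the exact and approximate critical points of $f_P$ are classified by a case analysis that uses the subdifferential formula for singular value functions \cite{LS} and the Davis--Kahan theorem. Then weak convexity and a quantitative Attouch-type theorem place each stationary point of $f_S$ near an approximate critical point of $f_P$. Our proof has neither step. It shares with \cite{Diaz} the chain rule, the reduction of $f_P$ by conditioning, and the use of uniform concentration of function values on matrices of rank two.

Another approach is to prove that subgradients concentrate. Ma and Fattahi \cite{MF} do so for rank-one matrix sensing. Ruan \cite{Ruan} does so for convex-composite losses, using chaining and Vapnik--Chervonenkis theory. His bound covers blind deconvolution, but its consequences for the stationary points are left unexplored \cite[Section 6.2]{Ruan}. More recently, McRae \cite{McRae} analyzed second-order critical points of the smooth least-squares loss with rank-one measurements.

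Our ingredients have precedents. That a stationary point of a convex-composite function minimizes its convex model is the standard fact behind prox-linear methods; see \cite[Section 3]{CDDD}. For quadratic losses, Uschmajew and Vandereycken \cite{UV} study critical points by comparison with the Euclidean distance function. Bounds between $\ell_1$ and Frobenius norms for rank-one measurements appear in \cite{CZ,CDDD}. We prove ours by the classical method of symmetrization and contraction \cite{LT}, which Plan and Vershynin \cite{PV} applied to $\ell_1$ norms of Gaussian measurements. What we add is the test matrix $PXQ$, together with the observation that its rank makes the upper and lower constants match.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:pop} states a deterministic landscape theorem and applies it to $f_P$. Section~\ref{sec:sample} states the result for $f_S$ and deduces D\'iaz's theorem, and Section~\ref{sec:concl} concludes. The three appendices make up the complete proof of the result for $f_S$.

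\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Matrices carry the trace inner product, with norm $\|\cdot\|_F$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$. Note that $\|uv^\top\|=\|uv^\top\|_F=\|u\|\|v\|$. The symbol $\lesssim$ hides a numerical constant.

\paragraph{Variational analysis.} Both objectives have the form
\begin{equation}\label{eq:g}
g(w,x)=h(wx^\top-\bar w\bar x^\top)\qquad\text{with } h:\RR^{d_1\times d_2}\to\RR\text{ convex}.
\end{equation}
For $f_S$ and $f_P$ the outer functions are, respectively,
\[
h_S(X)=\frac1m\sum_{i=1}^m|a_i^\top Xb_i|\qquad\text{and}\qquad h_P(X)=\EE|a^\top Xb|,
\]
where $a$ and $b$ are independent standard Gaussian vectors. As in \cite{Diaz}, a point is \emph{stationary}, or \emph{critical}, if its limiting subdifferential contains zero. By the chain rule \cite[Theorem 10.6]{RW}, $(w,x)$ is stationary for $g$ exactly when
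\begin{equation}\label{eq:stat}
Yx=0\quad\text{and}\quad Y^\top w=0\qquad\text{for some }Y\in\partial h(wx^\top-\bar w\bar x^\top),
\end{equation}
where $\partial h$ is the subdifferential of convex analysis.

\paragraph{Nets.} The unit sphere of $\RR^d$ has a $\frac14$-net with at most $9^d$ points \cite[Corollary 4.2.13]{Ver}. Let $\cN$ be the product of such nets in $\RR^{d_1}$ and $\RR^{d_2}$. Replacing the top singular vectors $u,v$ of a matrix $G$ by their nearest net points changes $u^\top Gv$ by at most $\|G\|/2$. Hence
\begin{equation}\label{eq:net}
|\cN|\le 9^n\qquad\text{and}\qquad\|G\|\le2\max_{(u,v)\in\cN}u^\top Gv\quad\text{for all }G\in\RR^{d_1\times d_2}.
\end{equation}

\section{Population objective}\label{sec:pop}

We need just one property of the population loss. It is an instance of Jensen's inequality, proved in Appendix~\ref{app:jensen}.

\begin{proposition}[Population objective]\label{prop:jensen}
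Every matrix $X$ satisfies $\frac\pi2h_P(X)\ge\|X\|_F$, with equality if $\rank X\le1$.
\end{proposition}

\subsection{Landscape analysis for a class of convex losses}

An approximate version of this property already constrains the stationary points. The next theorem, proved in Appendix~\ref{app:general}, serves for both objectives.

\begin{theorem}\label{thm:general}
Let $g$ and $h$ be as in \eqref{eq:g}. Suppose that, for some $\delta\in[0,\frac12]$,
\begin{equation}\label{eq:iso}
\begin{aligned}
h(Z)&\ge(1-\delta)\|Z\|_F&&\text{whenever }\rank Z\le2,\\
h(Z)&\le(1+\delta)\|Z\|_F&&\text{whenever }\rank Z\le1.
\end{aligned}
\end{equation}
Then every stationary point $(w,x)\notin\cS$ of $g$ satisfies
\[
|\dotp{w,\bar w}|\le2\sqrt\delta\,\|w\|\|\bar w\|,\qquad
|\dotp{x,\bar x}|\le2\sqrt\delta\,\|x\|\|\bar x\|,\qquad
\|wx^\top\|\le8\sqrt\delta\,\|\bar w\bar x^\top\|.
\]
\end{theorem}

\subsection{Landscape of the population objective}

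The case $\delta=0$ gives the population theorem of \cite{Diaz}. We will not need it for the sample objective.

\begin{theorem}[D\'iaz]\label{thm:pop}
A point $(w,x)$ is critical for $f_P$ if and only if it lies in $\cS$ or satisfies
\[
\dotp{w,\bar w}=0,\qquad\dotp{x,\bar x}=0,\qquad wx^\top=0.
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:jensen}, the function $h=\frac\pi2h_P$ satisfies \eqref{eq:iso} with $\delta=0$, so Theorem~\ref{thm:general} gives necessity. Points of $\cS$ are minimizers, hence critical. Suppose that $(w,x)\notin\cS$ satisfies the three equations. Its residual is $X=-\bar w\bar x^\top\ne0$. Since $h\ge\|\cdot\|_F$ with equality at $X$, the gradient $Y=X/\|X\|_F$ of the Frobenius norm belongs to $\partial h(X)$. The two orthogonality relations give $Yx=0$ and $Y^\top w=0$, which is \eqref{eq:stat}.
\end{proof}

\section{Sample objective}\label{sec:sample}

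With high probability, $\frac\pi2h_S$ satisfies \eqref{eq:iso} with $\delta$ of order $\sqrt{n/m}$. We verify this in Appendix~\ref{app:sample} and obtain the main result. The constants have not been optimized.

\begin{theorem}\label{thm:sample}
Let $n=d_1+d_2+1$, assume $m\ge8100\,n$, and set $\eta=14\,(n/m)^{1/4}$. With probability at least $1-2e^{-n}$, each stationary point $(w,x)$ of $f_S$ is of one of two kinds.
\begin{enumerate}
\item \textbf{Solution.} $wx^\top=\bar w\bar x^\top$.
\item \textbf{Near orthogonal, with small product.}
\[
|\dotp{w,\bar w}|\le\eta\|w\|\|\bar w\|,\qquad
|\dotp{x,\bar x}|\le\eta\|x\|\|\bar x\|,\qquad
\|wx^\top\|\le4\eta\|\bar w\bar x^\top\|.
\]
\end{enumerate}
\end{theorem}

This contains D\'iaz's theorem for all $\nu$ at once, with $c_1=8100$, $c_2=2$, and $c_3=1$. A point of the first kind satisfies (b), whose left side is then zero. A point of the second kind satisfies (c), because $\|w\|,\|x\|\le\|(w,x)\|$ and $\eta\le14\,(n/m)^{1/8}\le14\Delta$. Alternative (a) is not needed. The bound on $\|wx^\top\|$ is the sample counterpart of the equation $wx^\top=0$ in Theorem~\ref{thm:pop}.

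\section{Conclusions}\label{sec:concl}

The stationary points of both objectives can be located by comparing two values of a convex function. We do not claim that the exponent $1/4$ is optimal, and the estimates in \cite{Ruan} suggest $1/2$, up to logarithms. Our argument also does not decide whether a spurious stationary point can be a local minimizer. For robust phase retrieval, Wang, D\'iaz, and Jiang \cite{WDJ} recently showed that such minimizers occur with probability bounded away from zero, and they conjecture similar behavior for other nonsmooth low-rank problems.

\appendix

\section{Proof of Proposition~\ref{prop:jensen}}\label{app:jensen}

Given $a$, the variable $a^\top Xb$ is a centered Gaussian with standard deviation $\|X^\top a\|$. By rotation invariance, $\|X^\top a\|$ has the law of $\|v\|$, where $v_j=\sigma_j(X)|\gamma_j|$ and the $\gamma_j$ are independent standard normals. Since $\EE|\gamma_j|=\sqrt{2/\pi}$, Jensen's inequality gives
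\[
h_P(X)=\sqrt{2/\pi}\;\EE\|v\|\ \ge\ \sqrt{2/\pi}\;\|\EE v\|=\tfrac2\pi\|X\|_F.
\]
If $\rank X\le1$, then $v$ is a nonnegative multiple of the first coordinate vector, so equality holds. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $X=wx^\top-\bar w\bar x^\top\ne0$. Let $P$ and $Q$ be the orthogonal projections onto $w^\perp$ and $x^\perp$; for a zero vector the projection is the identity. Take $Y\in\partial h(X)$ as in \eqref{eq:stat}. Then $PYQ=Y$, so $\dotp{Y,PXQ-X}=0$, and the subgradient inequality gives
\[
h(X)\le h(PXQ).
\]
Now $X$ has rank at most two and $PXQ=-(P\bar w)(Q\bar x)^\top$ has rank at most one. So \eqref{eq:iso} yields
\begin{equation}\label{eq:key}
r\|X\|_F\le\|PXQ\|_F=\|P\bar w\|\|Q\bar x\|,\qquad\text{where }r=\frac{1-\delta}{1+\delta}.
\end{equation}
Note that $r\ge\frac13$ and $1-r^2=4\delta/(1+\delta)^2\le4\delta$.

\paragraph{The inner products.} Since $X\neq0$, \eqref{eq:key} shows that $Q\bar x\ne0$. Also $\|X\|_F\ge\|XQ\|_F=\|\bar w\|\|Q\bar x\|$. Inserting this in \eqref{eq:key} and cancelling $\|Q\bar x\|$ gives $\|P\bar w\|\ge r\|\bar w\|$. By the Pythagorean theorem,
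\begin{equation}\label{eq:angle}
\|\bar w-P\bar w\|\le\sqrt{1-r^2}\,\|\bar w\|\le2\sqrt\delta\,\|\bar w\|.
\end{equation}
As $\dotp{w,\bar w}=\dotp{w,\bar w-P\bar w}$, the first bound follows. The second is symmetric.

\paragraph{The product.} By \eqref{eq:key} we have $\|PX\|_F\ge\|PXQ\|_F\ge r\|X\|_F$ and $\|X\|_F\le3\|\bar w\|\|\bar x\|$. The Pythagorean theorem now gives
\[
\|X-PX\|_F\le2\sqrt\delta\,\|X\|_F\le6\sqrt\delta\,\|\bar w\|\|\bar x\|.
\]
The third bound follows from this, \eqref{eq:angle}, and the identity $wx^\top=(X-PX)+(\bar w-P\bar w)\bar x^\top$. \qed

\section{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of all other variables. We use the following case of the contraction principle (compare \cite[Theorem 4.12]{LT}), which has a direct proof.

\begin{lemma}\label{lem:contraction}
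For every nonempty bounded set $K\subset\RR^m$,
\[
\EE\sup_{z\in K}\exp\Big(\sum_i\varepsilon_i|z_i|\Big)\le\EE\sup_{z\in K}\exp\Big(\sum_i\varepsilon_iz_i\Big).
\]
\end{lemma}

\begin{proof}
Remove the absolute values one at a time. At step $i$, condition on all signs but $\varepsilon_i$, and let $c(z)>0$ be the product of the exponential factors with index other than $i$. We must check that
\[
\sup_Kc(z)e^{|z_i|}+\sup_Kc(z)e^{-|z_i|}\le\sup_Kc(z)e^{z_i}+\sup_Kc(z)e^{-z_i}.
\]
The first term on the left equals the larger term on the right, and the second is at most the smaller.
\end{proof}

\begin{proposition}\label{prop:conc}
If $m\ge2n$, then with probability at least $1-2e^{-n}$,
\[
|h_S(X)-h_P(X)|\le20\sqrt{2n/m}\;\|X\|_F\qquad\text{for all $X$ with }\rank X\le2.
\]
\end{proposition}

\begin{proof}
Let $T=\{X\mid\rank X\le2,\ \|X\|_F\le1\}$. Fix $s\in\{-1,1\}$ and put
\[
W=\sup_{X\in T}\,sm\big(h_S(X)-h_P(X)\big),\qquad\theta=\sqrt{n/m},\qquad\lambda=\frac{\theta}{4\sqrt2}.
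\]
Let $(a_i',b_i')_{i\le m}$ be an independent copy of the sample. Exchanging $(a_i,b_i)$ with $(a_i',b_i')$ preserves the joint law and changes the sign of $|a_i^\top Xb_i|-|a_i'^\top Xb_i'|$. Therefore
\begin{align*}
\EE e^{\lambda W}
&\le\EE\sup_{X\in T}\exp\Big(\lambda\sum_i\varepsilon_i\big(|a_i^\top Xb_i|-|a_i'^\top Xb_i'|\big)\Big)&&\text{(Jensen and the exchange)}\\
&\le\EE\sup_{X\in T}\exp\Big(2\lambda\sum_i\varepsilon_i|a_i^\top Xb_i|\Big)&&\text{(Cauchy--Schwarz)}\\
&\le\EE\sup_{X\in T}\exp\big(2\lambda\dotp{G,X}\big)&&\text{(Lemma~\ref{lem:contraction}, given the sample),}
\end{align*}
where $G=\sum_i\varepsilon_ia_ib_i^\top$. In the second step we bounded the supremum by a product of two suprema with the same law. For $X\in T$, the singular value decomposition gives $\dotp{G,X}\le\sqrt2\,\|G\|$. Thus, by \eqref{eq:net},
\[
\EE e^{\lambda W}\le\EE e^{\theta\|G\|/2}\le\sum_{(u,v)\in\cN}\EE e^{\theta u^\top Gv}.
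\]
Each $u^\top Gv$ is a sum of $m$ independent copies of $\gamma\gamma'$, with $\gamma,\gamma'$ independent standard normals. Since $\theta^2\le\frac12$,
\[
\EE e^{\theta\gamma\gamma'}=\EE e^{\theta^2\gamma^2/2}=(1-\theta^2)^{-1/2}\le e^{\theta^2}.
\]
Hence $\EE e^{\lambda W}\le9^ne^{m\theta^2}=(9e)^n\le e^{4n}$, and Markov's inequality gives $\PP(W>5n/\lambda)\le e^{-n}$. Finally, $5n/(\lambda m)=20\sqrt{2n/m}$. A union bound over $s$ and homogeneity in $X$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Set $\delta=45\sqrt{n/m}$, so that $\delta\le\frac12$ and $2\sqrt\delta\le\eta$. Since $\frac\pi2\cdot20\sqrt2<45$, Propositions~\ref{prop:jensen} and~\ref{prop:conc} show that $h=\frac\pi2h_S$ satisfies \eqref{eq:iso} with probability at least $1-2e^{-n}$. On this event, apply Theorem~\ref{thm:general} to $g=\frac\pi2f_S$, which has the same stationary points as $f_S$.
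\end{proof}

\end{document}
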